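# The Best Sensing Matrix for One-Shot Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot hard thresholding estimates a $k$-sparse unit vector in $\mathbb R^d$ from $n$ measurements $y=\operatorname{sign}(Ax)$ by keeping the $k$ largest entries of $A^\top y$. With a Gaussian matrix its error is of order $\sqrt{k\log(ed/k)/n}$, whereas iterative decoders nearly reach $k/n$. We ask whether a matrix designed for the one-shot decoder can close this gap. We prove that no matrix improves the worst-case error by more than a constant factor, as long as $n$ and $d$ are polynomial in $k$. This includes the oversampled regime $n\gg d$. We then allow an arbitrary quantizer. For $n\le d/2$, with $d/n$ polynomial in $k$, the optimal error is of order $\sqrt{k\log(d/n)/n}$, whether the observations are bits or real numbers. Once $n$ exceeds $d$ by a polylogarithmic factor, designed thresholds do help, and give error $\widetilde O(\sqrt{kd}/n)$.

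## 1 Introduction

Compressed sensing has two stages: a device acquires linear measurements of a sparse signal, and a decoder reconstructs it. In 1-bit compressed sensing [6], the device records only
$$y_i=\operatorname{sign}\langle a_i,x\rangle,\qquad i=1,\dots,n. \tag{1.1}$$
Here $x\in\mathbb R^d$ is a $k$-sparse unit vector, and the $a_i$ are the rows of a sensing matrix $A$.

A particularly cheap decoder keeps the $k$ largest entries of $A^\top y$ and normalizes the result. Shen [18] calls it one-shot hard thresholding and bounds its error by $O(\sqrt{k\log d/n})$ for Gaussian $A$. That paper observes that the designer controls both the sensing vectors and the functions that turn them into bits, and it allows a different function for each measurement. This suggests the following question.

> If the whole acquisition stage is designed for the one-shot decoder, how accurate can that decoder be?

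**Designing the Matrix.** Iterative decoders attain error $\widetilde O(k/n)$ under (1.1) [16], so the bits carry enough information. Moreover, $A^\top y$ is a quadrature rule for an integral proportional to $x$, and Gaussian rows make it a Monte Carlo rule. Better rules exist in low dimension: for $d=k=2$, equally spaced rows give error $O(1/n)$.

**Designing the Quantizer.** Thresholds may vary between measurements or depend on earlier bits. With a suitable decoder, adaptive thresholds give exponentially small error [5]. One may hope that part of this gain survives one-shot decoding.

### 1.1 Our Contributions

The table summarizes the best worst-case error when $n$ and $d$ are polynomial in $k$. All rates are capped at a constant.

| What is designed | Range | Error of the one-shot decoder |
|---|---|---|
| The matrix in (1.1) | all such $n,d$ | $\Theta\big(\sqrt{k\log(ed/k)/n}\big)$ |
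| The matrix and an arbitrary quantizer | $n\le d/2$ | $\Theta\big(\sqrt{k\log(d/n)/n}\big)$ |
| The matrix and non-adaptive thresholds | $n\ge Cd\log n$ | $O\big(\sqrt{kd}\,\log^2 n/n\big)$ |

The main contributions are the two lower bounds. They include the logarithmic factors and assume nothing about the matrix.

### 1.2 Related Works

The decoder goes back to [4, 12], and its extension to general signal sets is analyzed in [17]. Xu and Jacques [21] treat restricted isometries with random dithering. Abdalla, Balan and Chen [1] obtain a uniform rate for Gaussian sign measurements without additional logarithms. These works study prescribed families of matrices, whereas we optimize over all matrices. Earlier lower bounds are discussed in Section 3.4.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $v_T$ for the restriction of $v$ to $T$, and $\Sigma_k$ for the set of unit vectors with at most $k$ non-zero entries. We set $\operatorname{sign}(0)=1$. The positive constants $c,C$ may change between appearances and are absolute unless stated otherwise.

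**Overview.** Section 2 defines the design problems. Section 3 states the main results and sketches their proofs. Section 4 gives extensions, and Section 5 concludes. Full proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal H_k(v)$ keep $k$ entries of $v$ of largest magnitude, with any rule for ties. Put
$$\|v\|_{(k)}=\|\mathcal H_k(v)\|=\max_{u\in\Sigma_k}\langle u,v\rangle,\qquad \mathcal D_k(v)=\frac{\mathcal H_k(v)}{\|v\|_{(k)}},\qquad \mathcal D_k(0)=0.$$
For $A\in\mathbb R^{n\times d}$, the worst-case error under (1.1) is
$$\mathcal E(A)=\sup_{x\in\Sigma_k}\big\|\mathcal D_k(A^\top\operatorname{sign}(Ax))-x\big\|.$$
To cover every quantizer, we let an encoder that knows $x$ choose $y$:
$$\mathcal E_{\rm bit}(A)=\sup_{x\in\Sigma_k}\ \inf_{y\in\{\pm1\}^n}\|\mathcal D_k(A^\top y)-x\|.$$
Define $\mathcal E_{\rm real}(A)$ in the same way with $y\in\mathbb R^n$. Then $\mathcal E_{\rm real}\le\mathcal E_{\rm bit}\le\mathcal E$.

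The next lemma converts decoding error into approximation error in the norm $\|\cdot\|_{(k)}$.

**Lemma 2.1.** *Let $x\in\Sigma_k$ and $v\in\mathbb R^d$.*

*(a) $\|\mathcal D_k(v)-x\|\le6\|v-x\|_{(k)}$.*

*(b) If $x$ has at most $k/2$ non-zero entries and $\|\mathcal D_k(v)-x\|\le\epsilon<1$, then $\big\|v/\|v\|_{(k)}-x\big\|_{(k)}\le3\epsilon$.*

*(c) If $\|v\|_{(k)}\le\epsilon$, then $v=v'+v''$ with $\|v'\|\le\epsilon$ and $\|v''\|_\infty\le\epsilon/\sqrt k$.*

## 3 Main Results

### 3.1 Sign Measurements

**Theorem 3.1.** *For every integer $m\ge1$ there is $c_m>0$ with the following property. If $2\le k\le d$ and $1\le n\le k^m$, then every $A\in\mathbb R^{n\times d}$ satisfies*
$$\mathcal E(A)\ge c_m\min\left\{1,\sqrt{\frac kn\log\big(e\min\{d/k,\,k\}\big)}\right\}.$$
*For all $n$, a standard Gaussian matrix satisfies $\mathbb E\,\mathcal E(A)\le C\sqrt{k\log(ed/k)/n}$.*

The two logarithms are comparable when $d\le k^m$. This determines the sample complexity of the decoder under optimal design.

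**Corollary 3.2.** *Let $2\le k\le d\le k^m$ and $k^{-m}\le\epsilon<c_{2m+2}$. The least $n$ for which some matrix has $\mathcal E(A)\le\epsilon$ is of order $\epsilon^{-2}k\log(ed/k)$, with constants depending only on $m$.*

Indeed, Theorem 3.1 applies if $n\le k^{2m+2}$, and otherwise $n>k^2\epsilon^{-2}$.

### 3.2 Arbitrary Quantizers

**Theorem 3.3.** *Let $2\le k\le d$ and $1\le n\le d/2$. Every $A\in\mathbb R^{n\times d}$ satisfies*
$$\mathcal E_{\rm real}(A)\ge c\min\left\{1,\sqrt{\frac kn\log\min\{d/n,\,k\}}\right\}.$$
*Some $A\in\{\pm1\}^{n\times d}$ satisfies $\mathcal E_{\rm bit}(A)\le C\sqrt{k\log(d/n)/n}$.*

Suppose that $d/n$ is polynomial in $k$. Then adaptivity, noise shaping and infinite precision together can only replace $\log(d/k)$ by $\log(d/n)$. Since $y$ is unrestricted, the lower bound also covers sensing with one matrix and decoding with another.

The lower bound comes from a statement about subspaces.

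**Proposition 3.4.** *Let $1\le s\le k\le d$ and $1\le n\le d/2$, and let $V\subset\mathbb R^d$ be a subspace of dimension at most $n$. Suppose that for every $x\in\Sigma_s$ there is $v\in V$ with $\|v-x\|_{(k)}\le\epsilon\le1/2$. Then*
$$\epsilon^2\ge ck\min\left\{1,\frac{\log(2\min\{s,d/n\})}{n}\right\}.$$

### 3.3 Proof Sketch of the Lower Bounds

For Theorem 3.1, accurate decoding forces $F(z)=A^\top\operatorname{sign}(Az)$ to approximate a fixed multiple of $z/\|z\|$ on sparse vectors. When $n\ge d$, the rank of $A$ is no obstruction. We therefore arrange Hermite coefficients of $F$ of degree $2m+1$ into a square matrix with far more than $n$ rows. Each measurement contributes a term of rank one, and all terms contribute to the trace with the same sign. Comparing rank, trace and Frobenius norm forces errors of size $n^{-1/2}$ in typical coordinates.

To gain the logarithm, we must show that these errors have Gaussian-like tails. We shift the random signal in a direction that is correlated with the error but nearly orthogonal to every sensing vector. Along such a direction the averaged error is almost a polynomial of bounded degree. It cannot have a large derivative and remain small over a long interval.

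For Proposition 3.4, we construct a vector orthogonal to $V$ that is the difference of a sparse vector and a vector of bounded $\ell_1$-norm. A martingale builds the sparse part one coordinate at a time, and compensates each step by reweighting a measure on the signed coordinates. Reweightings that are too large must be paid for in $\ell_1$-norm. Among about $\log s$ step sizes, there is always one for which this payment is small.

### 3.4 Comparison to Prior Works

For arbitrary matrices and decoders, the standard lower bound under (1.1) is of order $k/n$ [2, 13]. The recent bounds of Chen, Mazumdar and Yuan [8] concern approximately sparse signals and sub-Gaussian matrices. Neither excludes a one-shot error of order $1/n$ on $\Sigma_k$. We know of no earlier result that determines the optimal design for this decoder.

Jacques, Degraux and De Vleeschouwer [12] analyze it through the *sign product embedding* property. After scaling, this property reads $\|A^\top\operatorname{sign}(Ax)-x\|_{(k)}\le\epsilon$ on $\Sigma_k$. By Lemma 2.1(a), the lower bound of Corollary 3.2 applies to all such embeddings.

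The closest geometric result is due to Bourgain, Lindenstrauss and Milman [7]. Using spherical harmonics, they show that approximating the Euclidean norm on $\mathbb R^k$ by $\|Ax\|_1$ requires $c(k)\epsilon^{-2(k-1)/(k+2)}$ rows. Our use of higher-degree coefficients is in that spirit, but it must also recover the sharp dependence on $k$ and $d$.

The comparison of rank and trace is classical; see Alon [3]. Garg, Kleinberg and Peng [10] use Alon's rank bound when both encoding and decoding are linear, with a different normalization of the signals. The encoder in Theorem 3.3 is unrestricted. Our use of a measure-valued martingale is inspired by stochastic localization [9]. The upper bounds in Theorems 3.1 and 3.3 use standard tools, and we claim no novelty for the Gaussian one.

## 4 Extensions

### 4.1 Designed Thresholds

Theorem 3.3 shows that thresholds are of little use when $n\le d/2$. They become useful shortly beyond that point.

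**Theorem 4.1.** *If $2\le k\le d\le n/(C\log n)$, there are $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$ such that*
$$\sup_{x\in\Sigma_k}\big\|\mathcal D_k(A^\top\operatorname{sign}(Ax+b))-x\big\|\le C\frac{\sqrt{kd}\,\log^2n}{n}.$$

For $n\gg d\log^4n$, with $n$ polynomial in $k$, this beats every matrix in the model (1.1).

### 4.2 Overspecified Sparsity

The analysis of misspecification in [18] treats a tuning parameter $k$ below the true sparsity $s$. In the opposite case $s\le k/2$, Lemma 2.1(b) and Proposition 3.4 show that the worst-case error over $\Sigma_s$ is at least
$$c\min\Big\{1,\sqrt{(k/n)\log(2\min\{s,d/n\})}\Big\}$$
for every matrix and quantizer with $n\le d/2$. No design removes the factor $\sqrt k$.

### 4.3 Kolmogorov Widths

Let $n\le d/2$. The best $n$-dimensional subspace approximates the Euclidean unit ball in $\ell_\infty$ with error of order $\min\{1,\sqrt{\log(d/n)/n}\}$ [11]. Proposition 3.4 with $k=s$ gives the lower bound
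$$c\min\Big\{s^{-1/2},\sqrt{\log(2\min\{s,d/n\})/n}\Big\}$$
for $\Sigma_s$ alone. Hence, when $d$ is polynomial in $n$, the order of this width is already attained on $n^\gamma$-sparse vectors, for any fixed $\gamma\in(0,1)$.

## 5 Conclusion

When the dimensions are polynomial in the sparsity, Gaussian matrices are optimal up to constants for one-shot hard thresholding of sign measurements. A better quantizer gains at most a logarithm for $n\le d/2$, and gains a polynomial factor when $n$ is polynomially larger than $d$.

Our lower bounds concern the worst signal for a given matrix, and do not address a signal fixed before a random matrix is drawn. We have not determined the logarithmic factor when $d$ is superpolynomial in $k$, or whether the rate in Theorem 4.1 is optimal.

## A Omitted Proofs

Let $\mathcal N\subset\Sigma_k$ be a union of $1/2$-nets of the unit spheres of the $k$-dimensional coordinate subspaces. We can choose it so that $\log|\mathcal N|\le Ck\log(ed/k)$, and it satisfies $\|v\|_{(k)}\le2\max_{u\in\mathcal N}\langle u,v\rangle$. The letter $\xi$ denotes independent uniform signs.

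### A.1 Proof of Lemma 2.1

(a) Let $J$ be the union of the selected set and the support of $x$. Since $\mathcal H_k(v)$ is a best $k$-sparse approximation of $v_J$,
$$\|\mathcal H_k(v)-x\|\le2\|v_J-x\|\le2\sqrt2\,\|v-x\|_{(k)}.$$
Normalization at most doubles the distance to a unit vector.

(b) Since $\epsilon<1$, we have $v\ne0$, and we may assume $\|v\|_{(k)}=1$. At least $k/2$ selected indices lie outside the support of $x$, so one selected entry has magnitude at most $\epsilon\sqrt{2/k}$. So does every unselected entry. Hence $\|v-x\|_{(k)}\le\epsilon+\sqrt2\epsilon$.

(c) Take $v'=\mathcal H_k(v)$. ∎

### A.2 Proof of the Lower Bound in Theorem 3.1

In this subsection constants may depend on $m$. On a coordinate circle, $\operatorname{sign}(Ax)$ takes at most $4n$ values, so $\mathcal E(A)\ge c/n$. This settles the case of bounded $k$. We may therefore assume that $k$ is large and that $\epsilon_1=\mathcal E(A)$ is small, both in terms of $m$.

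**Step 1: Removing the normalization.** Let $F(x)=A^\top\operatorname{sign}(Ax)$, $\rho(x)=\|F(x)\|_{(k)}$ and $h(x)=\|Ax\|_1=\langle F(x),x\rangle$. For unit $x$ with at most $k/2$ non-zero entries, $\rho(x)>0$, and Lemma 2.1(b) gives
$$\|F(x)-\rho(x)x\|_{(k)}\le3\epsilon_1\rho(x),\qquad |h(x)-\rho(x)|\le3\epsilon_1\rho(x).$$
Consider a unit-speed great circle $x(t)$ in a coordinate subspace of dimension at most $k/2$. The Lipschitz function $h(x(t))$ has derivative $\langle F(x(t)),x'(t)\rangle$ almost everywhere. Since $x'(t)\perp x(t)$, this is at most $4\epsilon_1h(x(t))$ in magnitude.

Every such $x$ is joined to $e_1$ by two arcs of this kind. After scaling $A$ so that $h(e_1)=1$, we thus have $|\rho(x)-1|\le C\epsilon_1$. Consequently, for all non-zero $z$ with at most $k/2$ non-zero entries,
$$F(z)=\frac z{\|z\|}+R(z),\qquad\|R(z)\|_{(k)}\le\epsilon:=C\epsilon_1. \tag{A.1}$$
In particular, $\sum_i|a_{ij}|=F_j(e_j)\in[1-\epsilon,1+\epsilon]$ for every $j$.

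**Step 2: A matrix of rank at most $n$.** Put
$$p=\lfloor k/(2m+2)\rfloor,\qquad N=\lfloor\min\{2d/k,\sqrt p\}\rfloor\ge2.$$
It suffices to prove $\epsilon^2\ge cp\log N/n$.

Since $(m+N)p\le d$, we can choose disjoint sets of coordinates $T_1,\dots,T_m,S_1,\dots,S_N$, each of size $p$. Write $T=\bigcup_tT_t$ and $S=\bigcup_bS_b$. Let $g$ and $u$ be independent standard Gaussian vectors supported on $T$ and $T\cup S$, respectively. Define
$$z^b=g+u_{T\cup S_b},\qquad\sigma_{ib}^2=\operatorname{Var}\langle a_i,z^b\rangle.$$
Each $z^b$ has at most $k/2$ non-zero entries.

For $\alpha\in T_1\times\dots\times T_m$ and a vector $v$, write $v^\alpha=\prod_tv_{\alpha_t}$. Define a square matrix, indexed by $S\times T_1\times\dots\times T_m$, by
$$M_{(j,\alpha),(l,\beta)}=\mathbb E\big[F_j(z^b)\,g^\alpha u^\beta u_l\big],\qquad l\in S_b.$$
Each monomial here is a product of $2m+1$ distinct independent Gaussians. Conditioning on $\langle a_i,z^b\rangle$ in the $i$th summand of $F_j$ gives
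$$M_{(j,\alpha),(l,\beta)}=\lambda\sum_{i=1}^n\big(a_{ij}a_i^\alpha\big)\,\frac{a_{il}a_i^\beta}{\sigma_{ib}^{2m+1}}. \tag{A.2}$$
Terms with $\sigma_{ib}=0$ are read as zero. The constant is the Hermite coefficient
$$\lambda=\mathbb E[\operatorname{sign}(Z)\mathrm{He}_{2m+1}(Z)]=(-1)^m(2m-1)!!\sqrt{2/\pi},\qquad Z\sim N(0,1).$$
The block $b$ depends only on the column index, so $\operatorname{rank}M\le n$.

**Step 3: Removing dominant directions.** For $j\in S$, call $(j,b)$ *inner* if $j\in S_b$, and *outer* otherwise. Let $M_{jb}$ be the submatrix with rows $(j,\cdot)$ and columns $(l,\cdot)$, $l\in S_b$.

The monomials $g^\alpha u^\beta u_l$, $l\in S_b$, are orthonormal. Write the projection of $F_j(z^b)$ onto their span as $\langle g_{T_1},\Phi_{jb}\rangle$. Then $\Phi_{jb}\in\mathbb R^{T_1}$ is a polynomial of degree $2m$ in the Gaussians other than $g_{T_1}$, and
$$\mathbb E\|\Phi_{jb}\|^2=\|M_{jb}\|_F^2\le\mathbb EF_j(z^b)^2.$$
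Let $\Gamma_j=\sum_{b:\,j\notin S_b}\mathbb E\,\Phi_{jb}\Phi_{jb}^\top$. For outer pairs we have $F_j(z^b)=R_j(z^b)$. Since $S$ is a union of $N$ sets of size at most $k$, (A.1) gives
$$\sum_{j\in S}\operatorname{tr}\Gamma_j\le N^2\epsilon^2. \tag{A.3}$$

Let $Q_j$ be the orthogonal projection onto the eigenspaces of $\Gamma_j$ with eigenvalue at most $2\operatorname{tr}\Gamma_j/p$. Its rank is at least $p/2$. Obtain $\widetilde M$ from $M$ by applying $Q_j$ to the index $\alpha_1$ in the rows $(j,\cdot)$. This is a left multiplication, so $\operatorname{rank}\widetilde M\le n$. With $\phi_{jb}=Q_j\Phi_{jb}$, we have
$$\|\widetilde M_{jb}\|_F^2=\mathbb E\|\phi_{jb}\|^2=\mathbb E\big[F_j(z^b)\langle g_{T_1},\phi_{jb}\rangle\big]. \tag{A.4}$$

**Step 4: The trace is large.** Put $Q_{j1}=Q_j$, and let $Q_{jt}$ be the identity on $\mathbb R^{T_t}$ for $t\ge2$. By (A.2),
$$\operatorname{tr}\widetilde M=\lambda\sum_b\sum_{j\in S_b}\sum_i\frac{a_{ij}^2\prod_{t=1}^m\|Q_{jt}(a_i)_{T_t}\|^2}{\sigma_{ib}^{2m+1}}. \tag{A.5}$$
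Fix $j\in S_b$ and give row $i$ the weight $|a_{ij}|$. For a large constant $L$, call the row *good* if
$$\sigma_{ib}\le L\sqrt p\,|a_{ij}|\qquad\text{and}\qquad L\|Q_{jt}(a_i)_{T_t}\|\ge\sqrt p\,|a_{ij}|\quad\text{for all }t.$$
By (A.1), $\sqrt{2/\pi}\sum_i\sigma_{ib}=\mathbb Eh(z^b)\le C\sqrt p$. Hence the rows violating the first condition have total weight at most $C/L$.

For the second condition, fix $t$ and apply (A.1) to $z=\sqrt p\,e_j+LQ_{jt}g_{T_t}$. Since $\operatorname{rank}Q_{jt}\ge p/2$,
$$\sum_i|a_{ij}|\Pr\big(L\|Q_{jt}(a_i)_{T_t}\|\,|Z|<\sqrt p\,|a_{ij}|\big)=\mathbb EF_j(z)\le\mathbb E\frac{\sqrt p}{L\|Q_{jt}g_{T_t}\|}+\epsilon\le\frac CL+\epsilon.$$
For a violating row the probability exceeds $1/2$. Such rows therefore have total weight at most $2(C/L+\epsilon)$.

With $L$ large and $\epsilon$ small, the good rows have total weight at least $1/2$. All summands in (A.5) are non-negative, and a good row contributes at least $|a_{ij}|L^{-4m-1}p^{-1/2}$. Thus $|\operatorname{tr}\widetilde M|\ge cN\sqrt p$, and the rank bound gives
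$$\|\widetilde M\|_F^2\ge(\operatorname{tr}\widetilde M)^2/n\ge cN^2p/n. \tag{A.6}$$
The next two steps show that
$$\|\widetilde M\|_F^2\le CY,\qquad Y:=N^2\Big(\frac{\epsilon^2}{\log N}+p^{-m}\Big). \tag{A.7}$$

**Step 5: Inner pairs.** For $j\in S_b$ we have $F_j(z^b)=u_j/\|z^b\|+R_j(z^b)$. By sign symmetry, the coefficient of the first term on $g^\alpha u^\beta u_l$ vanishes unless $l=j$ and $\alpha=\beta$. For the remaining coefficients we use
$$\frac1{\|z\|}=\frac1{\sqrt{2\pi}}\int_0^\infty t^{-1/2}e^{-t\|z\|^2/2}\,dt,\qquad\mathbb E\big[g_ru_re^{-t(g_r+u_r)^2/2}\big]=-\frac t{(1+2t)^{3/2}}\quad(r\in T).$$
By independence of the coordinates, each of them has magnitude at most
$$\int_0^\infty t^{m-1/2}(1+t)^{-p/2}\,dt\le Cp^{-m-1/2}.$$
There are $Np^{m+1}$ such coefficients in total. Applying Bessel's inequality to $R$, we obtain
$$\sum_{\rm inner}\|\widetilde M_{jb}\|_F^2\le\sum_{\rm inner}\|M_{jb}\|_F^2\le CNp^{-m}+2N\epsilon^2\le CY.$$

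**Step 6: Outer pairs.** All sums over $(j,b)$ in this step are over outer pairs. Let $\bar a_i$ be $(a_i)_{T_1}$ normalized to unit length, or zero if that restriction vanishes. Put $\gamma_{jb}=\max_i|\langle\bar a_i,\phi_{jb}\rangle|$. The choice of $Q_j$ gives
$$\mathbb E\langle\bar a_i,\phi_{jb}\rangle^2\le2\operatorname{tr}\Gamma_j/p.$$
A polynomial $P$ of degree $2m$ in Gaussian variables satisfies $\|P\|_{L^r}\le(r-1)^m\|P\|_{L^2}$ for $r\ge2$ [14, Chapter 5]. Taking $r=2+\log n$ and using (A.3) yields
$$\sum_{j,b}\mathbb E\gamma_{jb}^2\le C(\log k)^{2m}N^3\epsilon^2/p.$$
Set $K=p^{1/8}$, $\nu_{jb}=\|\phi_{jb}\|+K\gamma_{jb}$ and $X=\sum_{j,b}\|\widetilde M_{jb}\|_F^2$. Since $N\le\sqrt p$ and $k$ is large,
$$\sum_{j,b}\mathbb E\nu_{jb}^2\le2X+C(\log k)^{2m}p^{-1/4}N^2\epsilon^2\le2X+Y. \tag{A.8}$$

Let $\psi_{jb}=\phi_{jb}/\nu_{jb}$, with $0/0=0$. Then $\|\psi_{jb}\|\le1$ and $|\langle\bar a_i,\psi_{jb}\rangle|\le1/K$ for all $i$. Write $\mathbb E_1$ for expectation over $g_{T_1}$ alone, on which $\psi_{jb}$ does not depend. Define
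$$G_{jb}(t)=\mathbb E_1F_j(z^b+t\psi_{jb})=\mathbb E_1\Big[F_j(z^b)\,e^{t\langle g_{T_1},\psi_{jb}\rangle-t^2\|\psi_{jb}\|^2/2}\Big].$$
By (A.4), $X=\sum_{j,b}\mathbb E[\nu_{jb}G_{jb}'(0)]$.

We first bound $G_{jb}$ on $|t|\le t_0:=\sqrt{\log N}$. There the exponential factor has mean one and second moment at most $N$. With $\eta=\epsilon/\sqrt k$, it follows that
$$\sup_{|t|\le t_0}G_{jb}(t)^2\le2\eta^2+2N\,\mathbb E_1\big(|R_j(z^b)|-\eta\big)_+^2.$$
Lemma 2.1(c) gives $\sum_j(|R_j(z^b)|-\eta)_+^2\le\epsilon^2$, and there are at most $N^2p$ pairs. Therefore
$$\sum_{j,b}\mathbb E\sup_{|t|\le t_0}G_{jb}(t)^2\le4N^2\epsilon^2. \tag{A.9}$$

We next bound a high derivative. The contribution of row $i$ to $G_{jb}(t)$ is either constant or of the form
$$a_{ij}\operatorname{erf}\big((s_i+t\langle\bar a_i,\psi_{jb}\rangle)/\sqrt2\big),$$
where $s_i$ does not depend on $t$. Take $q=4m+8$. Since $\sum_i|a_{ij}|\le2$, we have $|G_{jb}^{(q)}|\le CK^{-q}$ everywhere. Taylor's theorem and the equivalence of norms on polynomials of degree less than $q$ give
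$$|G_{jb}'(0)|\le C\Big(t_0^{-1}\sup_{|t|\le t_0}|G_{jb}(t)|+t_0^{q-1}K^{-q}\Big).$$
As $K^{-2q}=p^{-m-2}$, (A.9) implies $\sum_{j,b}\mathbb EG_{jb}'(0)^2\le CY$. Cauchy–Schwarz and (A.8) now give $X^2\le C(2X+Y)Y$, so $X\le CY$. This proves (A.7).

Combining (A.6) and (A.7), we get $cp/n\le\epsilon^2/\log N+p^{-m}$. Since $n\le k^m\le Cp^m$, the last term is at most $cp/(2n)$ for large $k$. Hence $\epsilon^2\ge cp\log N/n$. ∎

### A.3 Proof of the Upper Bound in Theorem 3.1

Put $D=k\log(ed/k)$. We may assume $n\ge D$, since $\mathcal E(A)\le2$. We have $\mathbb EF(x)=n\sqrt{2/\pi}\,x$, so symmetrization gives
$$\mathbb E\sup_{x\in\Sigma_k}\|F(x)-\mathbb EF(x)\|_{(k)}\le4\,\mathbb E\max_{u\in\mathcal N,\,|J|=k}Z_{u,J},\qquad Z_{u,J}=\sup_{x\in\mathbb R^J}\sum_i\xi_i\langle a_i,u\rangle\operatorname{sign}\langle a_i,x\rangle.$$
Halfspaces through the origin of $\mathbb R^k$ have VC dimension $k$. Their $\delta$-covering numbers in $L^2$ of any probability measure are therefore at most $(2/\delta)^{Ck}$ for $\delta<1$ [20, Section 8.3]. Apply this with weights proportional to $\langle a_i,u\rangle^2$. Dudley's inequality gives $\mathbb E_\xi Z_{u,J}\le C\sqrt k\|Au\|$.

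By bounded differences, $Z_{u,J}$ has sub-Gaussian fluctuations of order $\|Au\|$, conditionally on $A$. The expected maximum is thus at most $C\sqrt D\,\mathbb E\max_{u\in\mathcal N}\|Au\|\le C\sqrt{Dn}$. Lemma 2.1(a) completes the proof. ∎

### A.4 Proof of Proposition 3.4

Suppose first that $d<300n$. Each $e_j$ has squared Euclidean distance at most $2d\epsilon^2/k$ from $V$. These squared distances sum to $d-\dim V\ge d/2$. Hence $\epsilon^2\ge k/(4d)$, which suffices.

Now let $d\ge300n$. For a small constant $c_0$, set
$$\tau=\frac1{300n},\quad\Lambda=\log(2d\tau),\quad I=\lfloor\log_4s\rfloor,\quad\theta=c_0\min\Big\{1,\frac{\log(2\min\{s,d/n\})}n\Big\}.$$
Then $\theta$, $n\theta/\Lambda$ and $n\theta/(I+1)$ are all at most $Cc_0$.

Write $V=\{(\langle b_j,y\rangle)_{j\le d}:y\in\mathbb R^n\}$. On $\Omega=\{1,\dots,d\}\times\{\pm\}$, define $p_{(j,\pm)}=(\pm b_j,1)\in\mathbb R^{n+1}$.

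**The process.** We maintain vectors $w,\nu,\zeta\in\mathbb R^\Omega$ and a clock $t$, subject to
$$w>0,\qquad\sum_\omega(w_\omega+\nu_\omega-\zeta_\omega)p_\omega=(0,1). \tag{A.10}$$
Initially $w_\omega=1/(2d)$, $\nu=\zeta=0$ and $t=0$. Put $\bar w_\omega=\min\{w_\omega,\tau\}$. We stop as soon as $t\ge\theta$ or $\sum_\omega\bar w_\omega<1/2$.

Otherwise, let $\Gamma=\sum_\omega\bar w_\omega p_\omega p_\omega^\top$, with pseudoinverse $\Gamma^+$. Since $\sum_\omega\bar w_\omega p_\omega^\top\Gamma^+p_\omega\le n+1$, some $l\in\Omega$ has $p_l^\top\Gamma^+p_l\le4n$. The numbers $f_\omega=p_\omega^\top\Gamma^+p_l$ satisfy
$$\sum_\omega\bar w_\omega f_\omega p_\omega=p_l,\qquad\sum_\omega\bar w_\omega f_\omega^2\le4n. \tag{A.11}$$
Consider the step sizes $\beta_i=2^{-i}\sqrt\theta$, $0\le i\le I$. Summing a geometric series gives
$$\sum_i\beta_i^{-1}\mathbf 1\{\beta_i|f_\omega|>1/2\}\le4|f_\omega|.$$
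Multiplying by $\bar w_\omega|f_\omega|$ and summing over $\omega$ shows that one of these step sizes, denoted $\beta$, satisfies
$$\sum_{\omega:\ \beta|f_\omega|>1/2}\beta\bar w_\omega|f_\omega|\le\frac{16n\beta^2}{I+1}. \tag{A.12}$$
Draw a fresh sign $\xi$ and make the following updates.

- Add $\xi\beta$ to $\zeta_l$, and add $\beta^2$ to $t$.
- For each $\omega$, add $\xi\beta\bar w_\omega f_\omega$ to $w_\omega$ if $\beta|f_\omega|\le1/2$, and to $\nu_\omega$ otherwise.

These updates preserve (A.10). Since $\theta/s\le\beta^2\le\theta$, the process stops after at most $s$ steps, with $t\le2\theta$. Expectations below refer to the final state unless a single step is mentioned.

**The process rarely stops early.** By (A.12), we always have $\|\nu\|_1\le32n\theta/(I+1)\le1/8$. The martingale $Z=\sum_\omega\zeta_\omega$ satisfies $\mathbb EZ^2=\mathbb Et\le2\theta$. The last coordinate of (A.10) gives
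$$\big|\|w\|_1-1\big|\le|Z|+1/8. \tag{A.13}$$
Define $\chi$ on $[0,\infty)$ by $\chi(0)=0$ and $\chi'(a)=\min\{1,\Lambda^{-1}\log_+(2da)\}$. Then $\chi(1/(2d))=0$, $\chi(a)\ge(a-\tau)_+$, and $0\le\chi''(a)\le1/(\Lambda a)$ almost everywhere.

A step changes $w_\omega$ symmetrically and by at most $w_\omega/2$. By Taylor's theorem and (A.11), it increases $\sum_\omega\chi(w_\omega)$ by at most $4n\beta^2/\Lambda$ in conditional expectation. Hence
$$\mathbb E\sum_\omega(w_\omega-\tau)_+\le8n\theta/\Lambda.$$
If $\sum_\omega\bar w_\omega<1/2$, then (A.13) forces $|Z|+\sum_\omega(w_\omega-\tau)_+>3/8$. For small $c_0$, Markov's inequality bounds the probability of this event by $1/2$. Therefore $\mathbb Et\ge\theta/2$.

**The orthogonal vector.** Define $x,\mu\in\mathbb R^d$ by
$$x_j=\zeta_{(j,+)}-\zeta_{(j,-)},\qquad\mu_j=(w+\nu)_{(j,+)}-(w+\nu)_{(j,-)}.$$
The vector $x$ is $s$-sparse, and $x-\mu\perp V$ by (A.10). Both vectors are martingales started at zero. Orthogonality of their increments, together with $\bar w\le\tau$ and (A.11), gives
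$$\mathbb E\|x\|^2=\mathbb Et,\qquad\mathbb E\|\mu\|^2\le8n\tau\,\mathbb Et.$$
Also $\|\mu\|_1\le5/4+|Z|$, so $\mathbb E\|\mu\|_1^2\le4$.

If $x\neq0$, let $v\in V$ approximate $x/\|x\|$ as in the hypothesis. By Lemma 2.1(c),
$$\tfrac12\|x\|\le\langle x,v\rangle=\langle\mu,v\rangle\le\tfrac32\|\mu\|+\frac\epsilon{\sqrt k}\|\mu\|_1.$$
The resulting bound on $\|x\|$ also holds when $x=0$. Squaring and taking expectations gives
$$\mathbb Et\le144n\tau\,\mathbb Et+32\epsilon^2/k.$$
Since $144n\tau<1/2$ and $\mathbb Et\ge\theta/2$, we conclude that $\epsilon^2\ge k\theta/128$. ∎

### A.5 Proof of Theorem 3.3

For the lower bound, suppose that $\mathcal E_{\rm real}(A)<\epsilon\le1/6$. By Lemma 2.1(b), the row space of $A$ satisfies the hypothesis of Proposition 3.4 with $s=\lfloor k/2\rfloor$ and error $3\epsilon$. The claim follows.

For the upper bound, let $s=\lfloor c_1n/\log(ed/n)\rfloor$ with $c_1$ small. The claim is trivial if $s=0$. Otherwise, let $A$ have independent uniform signs as entries, and put $\mathcal K=\{z:\|z\|=1,\ \|z\|_1\le\sqrt s\}$. Lemma 2.1(c) gives $|\langle z,v\rangle|\le2\|v\|_{(s)}$ for $z\in\mathcal K$. By symmetrization and contraction,
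$$\mathbb E\sup_{z\in\mathcal K}\Big|\frac{\|Az\|_1}n-\mathbb E|\langle a_1,z\rangle|\Big|\le\frac Cn\,\mathbb E\Big\|\sum_ia_i\Big\|_{(s)}\le C\sqrt{\frac{s\log(ed/s)}n}\le\frac15.$$
Khintchine's inequality gives $\mathbb E|\langle a_1,z\rangle|\ge1/\sqrt2$. Hence some $A$ satisfies $\|Az\|_1\ge n/2$ on $\mathcal K$, and therefore
$$\|z\|\le\frac2n\|Az\|_1+\frac{\|z\|_1}{\sqrt s}\qquad\text{for all }z\in\mathbb R^d.$$
The right side is the support function of $\frac2nA^\top[-1,1]^n+s^{-1/2}[-1,1]^d$. Thus every unit vector $x$ has a $y'\in[-1,1]^n$ with $\|\frac2nA^\top y'-x\|_\infty\le s^{-1/2}$.

We now use Spencer's theorem [19] together with the rounding theorem of [15]. For $B\in[-1,1]^{d\times n}$ with $n\le d$ and any $y'\in[-1,1]^n$, they give $y\in\{\pm1\}^n$ such that
$$\|B(y-y')\|_\infty\le C\sqrt{n\log(2d/n)}.$$
Taking $B=A^\top$, we obtain $\|\frac2nA^\top y-x\|_\infty\le C\sqrt{\log(d/n)/n}$. Lemma 2.1(a) completes the proof. ∎

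### A.6 Proof of Theorem 4.1

Put $t_0=C\sqrt{\log n/d}$. Concentration on the sphere and a union bound over $\mathcal N\times\mathcal N$ give an orthogonal matrix $U$ with $\|Ux\|_{(k)}\le\sqrt k\,t_0$ for all $x\in\Sigma_k$. In particular, at most $k$ entries of $Ux$ exceed $t_0$ in magnitude.

Divide $[-1,1]$ into $q=\lfloor n/d\rfloor$ intervals of equal length in the variable $\operatorname{sign}(t)\log(1+|t|/t_0)$. An interval containing $t$ has length at most $\delta(|t|+t_0)$, where $\delta=C\log n/q$.

For each row $U_j$ and each interval $J$, draw $\tau_{jJ}$ uniformly from $J$, independently. Use the sensing vector $\frac{|J|}2U_j$ with offset $-\frac{|J|}2\tau_{jJ}$, and pad with zero rows. The function
$$P_j(t)=\sum_J\tfrac{|J|}2\operatorname{sign}(t-\tau_{jJ})$$
has mean $t$, and its value is an endpoint of an interval containing $t$. Hence
$$A^\top\operatorname{sign}(Ax+b)=x+U^\top r(x),\qquad r_j(x)=P_j((Ux)_j)-(Ux)_j.$$

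The entries of $r(x)$ with $|(Ux)_j|>t_0$ have total Euclidean norm at most $2\delta t_0\sqrt k$. Let $r'(x)$ be $r(x)$ with these entries set to zero. Its coordinates are independent, centered random functions of $x$, bounded by $2\delta t_0$. Symmetrization gives
$$\mathbb E\sup_{x\in\Sigma_k}\|U^\top r'(x)\|_{(k)}\le4\,\mathbb E\sup_{x\in\Sigma_k}\max_{u\in\mathcal N}\sum_j\xi_j(Uu)_jr'_j(x).$$

Condition on the thresholds. The comparisons of $(Ux)_j$ with the $\tau_{jJ}$ and with $\pm t_0$ produce at most $n^{Ck}$ patterns on $\Sigma_k$. On the set of signals with a given pattern, $r'$ is $1$-Lipschitz. Since $\delta t_0\ge1/n$, the set $r'(\Sigma_k)$ contains a $\delta t_0$-net of size at most $n^{Ck}$.

Hoeffding's inequality and a union bound over this net and $\mathcal N$ bound the last expectation by $C\delta t_0\sqrt{k\log n}$. Some choice of thresholds therefore satisfies
$$\sup_{x\in\Sigma_k}\|U^\top r(x)\|_{(k)}\le C\delta t_0\sqrt{k\log n}\le C\frac{\sqrt{kd}\,\log^2n}n.$$
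Lemma 2.1(a) completes the proof. ∎
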